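\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\tr{^{\mathrm{T}}}
\def\Ob{\mathbf{O}}
\def\Tp{\mathcal{T}}
\def\Bh{\mathcal{B}}
\def\Sp{\mathcal{S}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\blk}{blockdiag}

\begin{document}

\title{Combined Exponential Tilting \& Subspace Method for Identification of Stable MIMO Linear Systems in Gaussian Noise without Periodic Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The discrete-cISSIM method of You, Huang and Zhang estimates a stable minimal state-space model and its noise covariances when the state, the output and the measured input are all disturbed by Gaussian white noise.
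Its consistency theorems need an excitation of known period and a bound on the order.
This paper removes both requirements for the same open-loop model.
The excitation may be any unknown deterministic sequence that satisfies $\|u_k\|=o(\sqrt{\log k})$ and is persistently exciting of order $n+\ell+1$, where $n$ is the system order and $\ell$ the observability index.
The results are as follows:
1) an explicit estimator, built from exponentially tilted sample means, finds the order and estimates the system matrices with almost sure error $O(N^{-1/2+\eta})$ for every $\eta>0$, and with error $O_{\mathrm P}(N^{-1/2})$ for bounded inputs;
2) the same rates hold for the process and output noise covariances if $A$ is nonsingular and $C$ has full column rank, while the input noise covariance is always estimated consistently, and at these rates if no input direction is redundant;
3) the amplitude threshold is sharp: for persistently exciting inputs under a positive nondecreasing envelope $b_k$, consistent identification is possible if and only if $\liminf_k b_k/\sqrt{\log k}=0$.
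\end{abstract}
\maketitle

\section{Introduction}
Identifying a linear time-invariant plant from noisy records of both its input and its output is known as the errors-in-variables (EIV) problem \cite{Soderstrom}.
When the noise covariances are unknown, some property of the true input has to distinguish it from the noise.
Most solutions for non-periodic inputs are either \textit{second-order methods} or \textit{higher-order methods}.

Second-order methods include instrumental-variable subspace algorithms \cite{Chou}, frequency-domain estimators \cite{ZhangPintelon} and iterative principal component analysis \cite{Das}.
They need identifiability conditions beyond persistent excitation, because different plants can produce the same input-output spectra \cite{GreenAnderson}.
One remedy is to assume that the statistics of the input change during the experiment \cite{Markovsky06}.

Higher-order methods rest on the fact that a non-Gaussian regressor restores identifiability \cite{Reiersol}.
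Their dynamic versions use cumulants or polyspectra of a chosen order, and assume that these are nondegenerate for the input \cite{Delopoulos,Tugnait,Thil}.
No fixed order serves all bounded persistently exciting inputs, as Section \ref{sec_moments} shows.

The starting point of this paper is the \textbf{discrete-cISSIM} of You, Huang and Zhang \cite{YHZ}, which separates signal from noise by periodicity.
For a MIMO plant with Gaussian process, output and input noise, their Theorems 3 and 4 give consistent estimates of the system matrices and of the three covariance matrices.
The period and a bound on the order must be known, and the extension to arbitrary excitation is left there as future work.
The later finite-sample analyses \cite{Tsiamis,Gonzalez} also use periodic or multisine inputs, which they take to be known exactly.

This paper shows that, in the model of \cite{YHZ}, periodicity can be replaced by a weak limit on the amplitude.
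The input needs no probabilistic model, its sample moments need not converge, and no bound on it has to be known.
For stable minimal plants in Gaussian noise with persistent excitation, the \textbf{highlights} are:
\begin{itemize}
\item the order and the system matrices are identified at a nearly parametric rate whenever $\|u_k\|=o(\sqrt{\log k})$, without a bound on the order (Theorem \ref{thm_system});
\item the covariance matrices are identified from the same record, under the detectability condition used in \cite{YHZ} (Theorem \ref{thm_cov});
\item the nondecreasing amplitude envelopes that permit consistent identification are characterized exactly (Theorem \ref{thm_threshold});
\item for inputs of amplitude $\beta$ and a fixed excitation level, $\exp(O(\beta^2))$ samples suffice for a fixed accuracy when the order and observability index are known, and the exponent $\beta^2$ cannot be lowered in general (Theorem \ref{thm_samples}).
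\end{itemize}

Several ingredients are borrowed.
Derivatives of the cumulant generating function away from the origin were used in source separation by Yeredor \cite{Yeredor}.
Recovering a non-Gaussian subspace from Gaussian noise of unknown covariance through nonlinear test functions is the idea of non-Gaussian component analysis \cite{Blanchard}.
Kotekal \cite{Kotekal} found the minimax rate for estimating a Gaussian variance when the means are only known to be bounded.
The rank conditions come from noise-free identification \cite{GreenMoore,Willems,Camlibel}, the realization step from subspace identification \cite{WangQin}, and the covariance fit is of autocovariance least-squares type \cite{Odelson}.
The contribution here is a bias compensation whose own bias lies inside the subspace being estimated, its analysis for individual input sequences, and the resulting amplitude threshold.

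Section \ref{sec_problem} states the model and the problems.
Section \ref{sec_theory} derives the basic identity, and Section \ref{sec_alg} turns it into algorithms.
Section \ref{sec_consistency} proves consistency and its limits.
Section \ref{sec_examples} gives analytic examples, and Section \ref{sec_conclusion} concludes.

\textbf{Notations}:
$\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_q=(\E\|X\|^q)^{1/q}$ for random $X$.
The $i$th largest singular value is $\sigma_i(\cdot)$, the pseudo-inverse is $(\cdot)^\dagger$, and $\iota_j$ is the $j$th unit vector.
Vertical stacking is written $\col(\cdot)$, and $a_{k|L}=\col(a_k,\ldots,a_{k+L-1})$.
The $j$th entry of $a_k$ is $a_{k,j}$.
The letter $c$ denotes positive constants that may change from one occurrence to the next.
They may depend on the plant (including its initial state and noise covariances), on the window length $L$, on the exponent $q$ and, where one has been fixed, on an excitation level $\gamma$.
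They do not otherwise depend on the input, on $N$, or on the tilt $s$.

\section{Problem Formation}\label{sec_problem}
The plant is that of \cite{YHZ}:
\begin{equation}\label{eq_model}
x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad
y^{\rm m}_k=Cx_k+Du_k+\nu_k,\qquad
u^{\rm m}_k=u_k+\tau_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, $y_k^{\rm m}\in\R^p$ and $n\ge1$.
The vectors $\col(\omega_k,\nu_k,\tau_k)$ are i.i.d.\ zero-mean Gaussian, with an unknown and possibly singular covariance $\blk(\Sigma_{\omega\omega},\Sigma_{\nu\nu},\Sigma_{\tau\tau})$.
The initial state $x_0$ and the sequence $(u_k)$ are unknown and deterministic.
Random ones that are independent of the noises are covered by conditioning.

\begin{assumption}\label{as_stable}
$A$ is Schur stable.
\end{assumption}

\begin{assumption}\label{as_minimal}
The realization $(A,B,C,D)$ is controllable and observable.
\end{assumption}

Put $\Ob_L=\col(C,CA,\ldots,CA^{L-1})$, and let $\ell\le n$ be the smallest $L$ with $\rank\Ob_L=n$.
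The noise-free trajectory is given by $\bar x_0=x_0$, $\bar x_{k+1}=A\bar x_k+Bu_k$ and $\bar y_k=C\bar x_k+Du_k$.
A record of $N$ samples contains $K=N-L+1$ windows of length $L$.
Define
\[
\beta_N=1+\max_{k<N}\|u_k\|,\qquad
\varphi_k=\col(u_{k|L},\bar x_k),\qquad
G_N^L=\frac1K\sum_{k=0}^{K-1}\varphi_k\varphi_k\tr .
\]

\begin{assumption}[amplitude]\label{as_amp}
$\beta_N=o(\sqrt{\log N})$.
\end{assumption}

\begin{assumption}[excitation]\label{as_pe}
$\liminf_{N\to\infty}\lambda_{\min}(G_N^{\ell+1})>0$.
\end{assumption}

Every bounded input satisfies Assumption \ref{as_amp}.
Persistent excitation of order $n+\ell+1$ implies Assumption \ref{as_pe} (Lemma \ref{lem_pe}).

\begin{problem}[system parameters]\label{pr_system}
From $(u_k^{\rm m},y_k^{\rm m})$, $0\le k<N$, construct estimates such that, almost surely, $\hat n=n$ for all large $N$ and
\[
\Delta_N=\|T_N\hat AT_N^{-1}-A\|+\|T_N\hat B-B\|+\|\hat CT_N^{-1}-C\|+\|\hat D-D\|\to0
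\]
for some invertible matrices $T_N$.
\end{problem}

\begin{problem}[covariance matrices]\label{pr_cov}
From the same record, construct estimates such that, almost surely,
$T_N\hat\Sigma_{\omega\omega}T_N\tr\to\Sigma_{\omega\omega}$,
$\hat\Sigma_{\nu\nu}\to\Sigma_{\nu\nu}$ and
$\hat\Sigma_{\tau\tau}\to\Sigma_{\tau\tau}$.
\end{problem}

An error is said to vanish at the \emph{nearly parametric rate} if it is almost surely $O(N^{-1/2+\eta})$ for every $\eta>0$ and, when the input is bounded, it is also $O_{\mathrm P}(N^{-1/2})$.

\section{Tilted Subspace Theory}\label{sec_theory}
Without periodicity, a finite-dimensional generator of the excitation is no longer available.
The noise-free windows still lie in a fixed subspace, and this section constructs a matrix whose range is that subspace.

\subsection{Window System}
Fix $L$ and put $d=(m+p)L$.
The index $L$ is dropped when it is clear, and sums over $k$ run from $0$ to $K-1$ unless shown otherwise.
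The disturbances $z_k=x_k-\bar x_k$ and $r_k=y_k^{\rm m}-\bar y_k$ obey
\[
z_0=0,\qquad z_{k+1}=Az_k+\omega_k,\qquad r_k=Cz_k+\nu_k .
\]
The measured window therefore splits as
\[
w_k^{\rm m}=\col(u^{\rm m}_{k|L},y^{\rm m}_{k|L})=w_k+e_k,\qquad
w_k=\col(u_{k|L},\bar y_{k|L}),\qquad
e_k=\col(\tau_{k|L},r_{k|L}).
\]
Let $\Tp_L=\Tp_L(A,B,C,D)$ be the lower block triangular Toeplitz matrix with first block column $\col(D,CB,\ldots,CA^{L-2}B)$.
Then
\[
w_k=\Phi_L\varphi_k,\qquad \Phi_L=\begin{bmatrix}I&0\\ \Tp_L&\Ob_L\end{bmatrix}.
\]
The \emph{trajectory subspace} $\Bh_L=\range\Phi_L$ has dimension $\rho_L=mL+\rank\Ob_L$.
Let $\Pi_L$ be the orthogonal projector onto $\Bh_L^\perp$, and put
\[
\Gamma=\frac1K\sum_kw_kw_k\tr=\Phi_LG_N^L\Phi_L\tr .
\]

Under Assumption \ref{as_stable}, the stationary correlations of the disturbance are given by
\begin{equation}\label{eq_corr}
\Xi_{zz}=A\Xi_{zz}A\tr+\Sigma_{\omega\omega},\qquad
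\Xi_{rr}^0=C\Xi_{zz}C\tr+\Sigma_{\nu\nu},\qquad
\Xi_{rr}^i=CA^i\Xi_{zz}C\tr\quad(i\ge1).
\end{equation}
The covariance $\Omega^{(k)}=\E e_ke_k\tr$ tends to $\Omega=\Omega_L=\blk(I_L\otimes\Sigma_{\tau\tau},\Xi)$, where $\Xi$ is the symmetric block Toeplitz matrix with first block column $\col(\Xi_{rr}^0,\ldots,\Xi_{rr}^{L-1})$.
Two properties of the noise will be used.
\begin{itemize}
\item[(N1)] $\col(e_0,\ldots,e_{K-1})=\Lambda\xi$, where $\xi$ is standard Gaussian and $\|\Lambda\|\le c$ for all $N$.
This holds because the impulse response of the disturbance system is summable and each sample enters at most $L$ windows.
\item[(N2)] $\Omega-\Omega^{(k)}\succeq0$ and $\sum_{k\ge0}\|\Omega-\Omega^{(k)}\|<\infty$.
Indeed, the difference equals $\blk\big(0,\Ob_LA^k\Xi_{zz}(\Ob_LA^k)\tr\big)$.
\end{itemize}
Define $\kappa\ge1$ by $\kappa^2=\max\{1,\max_j\Omega_{jj}\}$.
It does not depend on $L$.

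\subsection{Tilted Subspace Equation}
Let $X$ have the mixture law $\frac1K\sum_k\mathcal N(w_k,\Omega)$.
Up to the noise transient, this is the law of a measured window picked at random.
For a \emph{tilt} $s>0$, define $H(s)\in\R^{d\times d}$ by its columns
\begin{equation}\label{eq_H}
H(s)\iota_j=\E[XX_j]-\frac1s\,\frac{\E[X\exp(sX_j)]}{\E[\exp(sX_j)]},\qquad j=1,\ldots,d .
\end{equation}

\begin{theorem}\label{thm_identity}
Suppose Assumption \ref{as_stable} holds.
Let $M(s)$ be the matrix with columns
\[
\mu_j=\sum_k\pi_{k}^{j}w_k,\qquad
\pi_k^j=\frac{\exp(sw_{k,j})}{\sum_{i=0}^{K-1}\exp(sw_{i,j})}.
\]
There is a constant $c_0$ such that, for every input, every $N\ge L$ and every $s>0$,
\begin{equation}\label{eq_tse}
H(s)=\Gamma-\frac1sM(s),\qquad \Pi_LH(s)=0,\qquad \|M(s)\|\le c_0\beta_N .
\end{equation}
In particular, $\range H(s)=\Bh_L$ as soon as $s\,\sigma_{\rho_L}(\Gamma)>c_0\beta_N$.
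\end{theorem}

\begin{proof}
For $e\sim\mathcal N(0,\Omega)$, the Gaussian moment generating function and its gradient give
\begin{equation}\label{eq_mgf}
\E\exp(s\iota_j\tr e)=\exp(s^2\Omega_{jj}/2),\qquad
\E[e\exp(s\iota_j\tr e)]=s\Omega\iota_j\exp(s^2\Omega_{jj}/2).
\end{equation}
Hence the ratio of expectations in \eqref{eq_H} equals $\mu_j+s\Omega\iota_j$.
Since $\E XX\tr=\Gamma+\Omega$, the matrix $\Omega$ cancels, which proves the first identity.
The columns of $\Gamma$ and of $M(s)$ are linear combinations of the vectors $w_k\in\Bh_L$, which proves the second.
Stability gives $\|w_k\|\le c\beta_N$ for $k<K$, and each $\mu_j$ is a convex combination of these vectors.
This bounds $M(s)$.
Finally, $\sigma_{\rho_L}(H(s))\ge\sigma_{\rho_L}(\Gamma)-c_0\beta_N/s$ by Weyl's inequality.
\end{proof}

\begin{remark}[harmless bias]
The second term of \eqref{eq_H} approximates $\Omega$ poorly, since its bias $M(s)/s$ is in general of order $1/s$.
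The columns of this bias lie in $\Bh_L$, however, so it does not move the range of $H(s)$.
For a bounded input the tilt can therefore stay bounded as $N$ grows.
This is why the rate $N^{-1/2}$ is attainable.
\end{remark}

\section{Identification Algorithms}\label{sec_alg}
Sections \ref{sec_traj} and \ref{sec_sim} address Problem \ref{pr_system}, and Section \ref{sec_cov} addresses Problem \ref{pr_cov}.
If a step is undefined for a given record, an arbitrary fixed estimate is returned.

\subsection{Trajectory Subspace Identification}\label{sec_traj}
The sample version of \eqref{eq_H} is $\hat H_L(s)=\hat R_L-\hat\Omega_L(s)$, where
\[
\hat R_L=\frac1K\sum_kw_k^{\rm m}(w_k^{\rm m})\tr,\qquad
\hat\Omega_L(s)\iota_j=\frac1s\,\frac{\sum_kw_k^{\rm m}\exp(sw^{\rm m}_{k,j})}{\sum_k\exp(sw^{\rm m}_{k,j})}.
\]
By Theorem \ref{thm_identity},
\begin{equation}\label{eq_eps}
\|\hat H(s)-H(s)\|\le\varepsilon_N(s):=\|\hat R-\Gamma-\Omega\|+\|\hat\Omega(s)-\Omega-M(s)/s\| .
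\end{equation}

\begin{lemma}\label{lem_dev}
Suppose Assumption \ref{as_stable} holds, and fix $L\ge1$ and $q\ge2$.
For every input and all $N\ge2L$, $s\ge1$ and $t\in(0,1]$,
\[
\Pr\big(\varepsilon_N(s)>t\big)\le\left(\frac{c\,\exp(q\kappa^2s^2+cs\beta_N)}{t\sqrt N}\right)^{q}.
\]
\end{lemma}
\begin{proof} See \ref{app_dev}. \end{proof}

Theorem \ref{thm_identity} asks for a tilt larger than a multiple of $\beta_N$.
Lemma \ref{lem_dev} allows tilts up to a small multiple of $\sqrt{\log N}/\kappa$.
Assumption \ref{as_amp} leaves room between the two, but neither $\beta_N$ nor $\kappa$ is known.
The algorithm below reads a safe large tilt off the largest sample and uses it to find the ranks.
It then lowers the tilt to reduce the variance.

\begin{alg}[estimate $\ell$, $n$ and $\Pi_{\ell+1}$]\label{alg_traj}\leavevmode
\begin{enumerate}
\item Let $Z_N$ be $\sqrt{\log N}$ plus the largest absolute value of an entry of $\col(u_k^{\rm m},y_k^{\rm m})$, $k<N$.
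Set $\bar s=\lceil\log N/(144Z_N)\rceil$.
\item For $L=1,2,\ldots$, let $\hat\rho_L$ be the number of singular values of $\hat H_L(\bar s)$ that exceed $N^{-1/4}$.
Let $\hat\ell$ be the first $L$ with $\hat\rho_{L+1}-\hat\rho_L\le m$, and set $\hat n=\hat\rho_{\hat\ell}-m\hat\ell$.
\item With $L=\hat\ell+1$ and $\rho=mL+\hat n$, let $\hat s$ be the smallest $s\in\{1,\ldots,\bar s\}$ such that $\sigma_\rho(\hat H_L(s))\ge\frac12\sigma_\rho(\hat H_L(\bar s))$.
\item Let $\hat U$ hold the leading $m(\hat\ell+1)+\hat n$ left singular vectors of $\hat H_{\hat\ell+1}(\hat s)$.
Return $\hat\ell$, $\hat n$ and $\hat\Pi=I-\hat U\hat U\tr$.
\end{enumerate}
\end{alg}

\subsection{Subspace Identification}\label{sec_sim}
\subsubsection{Estimation of A, B, C and D}
Split $\Pi_{\ell+1}=[P_u\ \ P_y]$, where $P_u$ has $m(\ell+1)$ columns.
The form of $\Phi_{\ell+1}$ gives
\begin{equation}\label{eq_parity}
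\ker P_y=\range\Ob_{\ell+1},\qquad P_u+P_y\Tp_{\ell+1}=0 .
\end{equation}
These equations are solved as in parity-space subspace methods \cite{WangQin}.

\begin{alg}[estimate $A$, $B$, $C$ and $D$]\label{alg_sim}\leavevmode
\begin{enumerate}
\item Split $\hat\Pi=[\hat P_u\ \ \hat P_y]$ in the same way.
Let $\hat\Ob$ hold orthonormal right singular vectors of $\hat P_y$ for its $\hat n$ smallest singular values.
\item Let $\hat C$ be the first $p$ rows of $\hat\Ob$.
Set $\hat A=\hat\Ob_{\rm top}^\dagger\hat\Ob_{\rm bot}$, where $\hat\Ob_{\rm top}$ and $\hat\Ob_{\rm bot}$ are the first and the last $p\hat\ell$ rows of $\hat\Ob$.
\item Let $(\hat B,\hat D)$ minimize $\|\hat P_u+\hat P_y\Tp_{\hat\ell+1}(\hat A,B',\hat C,D')\|_F$ over $(B',D')$.
This is a linear least-squares problem.
\end{enumerate}
\end{alg}

\subsubsection{Persistent-excitation Condition}
Call the input \emph{persistently exciting of order $L$} if
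\[
\liminf_{N\to\infty}\lambda_{\min}\Big(\frac1N\sum_{k=0}^{N-L}u_{k|L}u_{k|L}\tr\Big)>0 .
\]
The next lemma is a time-averaged form of a classical fact \cite{GreenMoore,Willems}.

\begin{lemma}\label{lem_pe}
Under Assumption \ref{as_minimal}, persistent excitation of order $n+\ell+1$ implies Assumption \ref{as_pe}.
\end{lemma}

\begin{proof}
Take $L=\ell+1$ and $\chi(z)=\det(zI-A)=\sum_{i=0}^n\chi_iz^i$.
By the Cayley--Hamilton theorem, $\sum_i\chi_i\varphi_{k+i}=Ju_{k|n+\ell+1}$, where $J=[J_0\ \cdots\ J_{n+\ell}]$ is defined by
\[
\sum_iJ_iz^i=\chi(z)\col\big(I,zI,\ldots,z^\ell I,(zI-A)^{-1}B\big).
\]
Suppose $h=\col(h_0,\ldots,h_\ell,h_x)$ satisfies $h\tr J=0$.
Then $\sum_ih_i\tr z^i+h_x\tr(zI-A)^{-1}B\equiv0$.
The polynomial and strictly proper parts vanish separately, so $h=0$ by controllability.
Thus $J$ has full row rank.
For every unit vector $h$, Young's convolution inequality gives
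\[
\sum_{k=0}^{N-n-\ell-1}|h\tr Ju_{k|n+\ell+1}|^2\le\Big(\sum_i|\chi_i|\Big)^2\sum_{k=0}^{N-\ell-1}|h\tr\varphi_k|^2 .
\]
For large $N$ the left side is at least a positive multiple of $N$, uniformly in $h$.
\end{proof}

\begin{remark}[comparison with \cite{YHZ}]\label{rem_compare}
A periodic input is bounded, so it satisfies Assumption \ref{as_amp}.
Its limiting Gram matrix of order $L$ is the sum, over its frequencies $\vartheta$, of the Hermitian outer products of $(1,\mathrm e^{\mathrm i\vartheta},\ldots,\mathrm e^{\mathrm i(L-1)\vartheta})\tr\otimes\tilde u_\vartheta$, where $\tilde u_\vartheta$ is the Fourier coefficient.
Assumption 5 of \cite{YHZ} asks these vectors to span for $L=n+\bar n$, where $\bar n$ is the order bound.
It therefore implies persistent excitation of order $n+\bar n$.
Algorithm 4 of \cite{YHZ} needs $\bar n\ge\ell+1$, because it obtains $A$ from a left inverse of $\Ob_{\bar n-1}$.
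With this necessary reading of $\bar n$, the hypotheses of Theorem 3 of \cite{YHZ} imply Assumptions \ref{as_stable}--\ref{as_pe}.
\end{remark}

\subsection{Covariance Estimation}\label{sec_cov}
The noise samples can no longer be recovered by subtracting a periodic mean.
Once the plant is known, however, the input can be projected out: since $\Pi_L\Gamma=0$, the matrix $\Pi_L\hat R$ estimates $\Pi_L\Omega$.

Let $\Sp_u$ consist of the matrices $\blk(I_L\otimes X,0)$ with $X\in\R^{m\times m}$ symmetric.
Let $\Sp_y$ consist of the matrices $\blk(0,Y)$ with $Y$ symmetric and block Toeplitz with $p\times p$ blocks.
Then $\Omega\in\Sp=\Sp_u\oplus\Sp_y$.

\begin{lemma}\label{lem_inj}
Suppose Assumptions \ref{as_stable} and \ref{as_minimal} hold, and let $L=2\ell+1$.
The map $E\mapsto\Pi_LE$ is injective on $\Sp_y$.
It is also injective on $\Sp_u$ if $\col(B,D)$ has full column rank.
\end{lemma}

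\begin{proof}
If $\Pi_L\blk(0,Y)=0$, the columns of $Y$ lie in $\range\Ob_L$.
By symmetry, $Y=\Ob_LW\Ob_L\tr$ for some $W$.
The leading and trailing principal submatrices of $Y$ with $L-1$ block rows coincide, so $\Ob_{L-1}(W-AWA\tr)\Ob_{L-1}\tr=0$.
Since $L-1\ge\ell$, this gives $W=AWA\tr$, and stability forces $W=0$.

Now let $\Pi_L\blk(I_L\otimes X,0)=0$, and let $v$ be a column of $X$.
Then there is a noise-free trajectory on the times $0,\ldots,2\ell$ whose output is zero and whose input is $v$ at time $\ell$ and zero otherwise.
Its first $\ell$ samples show that its initial state is zero.
The remaining samples give $Dv=0$ and $\Ob_\ell Bv=0$.
Hence $\col(B,D)v=0$, and $v=0$ under the rank condition.
\end{proof}

The algorithm below fits $\Omega$ to the projected equation.
A small penalty draws any direction that this equation leaves undetermined towards the tilted estimate.

\begin{alg}[estimate the correlation and covariance matrices]\label{alg_cov}\leavevmode
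\begin{enumerate}
\item Set $L=2\hat\ell+1$.
Build $\Phi_L$ from $(\hat A,\hat B,\hat C,\hat D)$, and let $\tilde\Pi$ be the orthogonal projector onto the orthogonal complement of its range.
\item Let $\check\Omega$ minimize $\|\tilde\Pi(\hat R_L-E)\|_F^2+N^{-1/2}\|E-\hat\Omega_L(\bar s)\|_F^2$ over $E\in\Sp$.
Read $\hat\Sigma_{\tau\tau}$ and $\hat\Xi_{rr}^0,\ldots,\hat\Xi_{rr}^{L-1}$ off its blocks.
\item For $i\ge L$, set $\hat\Xi_{rr}^i=\hat C\hat A^{i-1}\hat\Ob_{\rm top}^\dagger\col(\hat\Xi_{rr}^1,\ldots,\hat\Xi_{rr}^{\hat\ell})$.
\item Let $\hat\Xi_{zz}$ be the symmetric part of $(\hat C\hat A)^\dagger\hat\Xi_{rr}^1(\hat C^\dagger)\tr$.
Set $\hat\Sigma_{\omega\omega}=\hat\Xi_{zz}-\hat A\hat\Xi_{zz}\hat A\tr$ and $\hat\Sigma_{\nu\nu}=\hat\Xi_{rr}^0-\hat C\hat\Xi_{zz}\hat C\tr$.
Replace the negative eigenvalues of the three covariance estimates by zero.
\end{enumerate}
\end{alg}

Separating $\Sigma_{\omega\omega}$ from $\Sigma_{\nu\nu}$ in the last step uses Assumption 7 of \cite{YHZ}, on which the proof of Theorem 4 there also relies.

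\begin{assumption}[strong detectability]\label{as_det}
$\rank A=\rank C=n$.
\end{assumption}

\subsection{Algorithms Summary}
Algorithms \ref{alg_traj}, \ref{alg_sim} and \ref{alg_cov} are run in this order, and the measured record is their only input.

\begin{remark}[computational complexity]
Forming $\hat H_L(s)$ costs $O(Nd^2)$ operations.
The remaining work consists of matrix decompositions and linear least-squares problems of fixed size.
By \ref{app_traj}, $\hat s=O(\beta_N)$ almost surely.
For a fixed plant the total cost is thus eventually $O(N\beta_N)$, which is linear in $N$ for bounded inputs.
\end{remark}

\begin{remark}[choice of the tilt]
The constant $144$ is chosen for the asymptotic proof.
It is very conservative and gives $\bar s=1$ for every realistic record length.
For a given record, $s$ is better treated as a tuning parameter.
Theorem \ref{thm_samples} gives a finite-sample guarantee for a fixed tilt.
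\end{remark}

\section{Consistency Analysis}\label{sec_consistency}

\subsection{Consistency of System Parameters Estimation}
The first lemma contains the probabilistic part of the argument, and the second the deterministic part.

\begin{lemma}\label{lem_traj}
Suppose Assumptions \ref{as_stable}--\ref{as_pe} hold.
Almost surely, $\hat\ell=\ell$ and $\hat n=n$ for all large $N$, and $\hat\Omega_L(\bar s)\to\Omega_L$ for every $L$.
The error $\|\hat\Pi-\Pi_{\ell+1}\|$ vanishes at the nearly parametric rate.
If Assumption \ref{as_amp} holds only along an infinite set of sample sizes, the conclusions hold along that set.
\end{lemma}
\begin{proof} See \ref{app_traj}. \end{proof}

\begin{lemma}\label{lem_sim}
Suppose Assumption \ref{as_minimal} holds.
There is a constant $c$ with the following property.
If $\hat\ell=\ell$, $\hat n=n$ and $\delta=\|\hat\Pi-\Pi_{\ell+1}\|\le1/c$, then $T_N=\Ob_{\ell+1}^\dagger\hat\Ob$ is invertible and
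\[
\|T_N\|+\|T_N^{-1}\|\le c,\qquad \|\hat\Ob T_N^{-1}-\Ob_{\ell+1}\|\le c\delta,\qquad \Delta_N\le c\delta .
\]
\end{lemma}
\begin{proof} See \ref{app_sim}. \end{proof}

\begin{theorem}\label{thm_system}
Under Assumptions \ref{as_stable}--\ref{as_pe}, Algorithms \ref{alg_traj} and \ref{alg_sim} solve Problem \ref{pr_system}.
Almost surely, $\Delta_N=O(N^{-1/2+\eta})$ for every $\eta>0$.
If the input is bounded, then also $\Delta_N=O_{\mathrm P}(N^{-1/2})$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem_traj}, the hypotheses of Lemma \ref{lem_sim} hold almost surely for all large $N$, and hence with probability tending to one.
When they hold, $\Delta_N\le c\|\hat\Pi-\Pi_{\ell+1}\|$.
\end{proof}

By Remark \ref{rem_compare}, this covers the setting of Theorem 3 of \cite{YHZ} without using the period or the order bound.

\begin{remark}[colored noise]
The noise enters the proof only through (N1) and (N2).
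Theorem \ref{thm_system} therefore remains true if $\col(\tau_k,r_k)$ is replaced by any zero-mean stationary Gaussian process with bounded spectral density.
The input and output errors may then be colored and mutually correlated, with unknown spectra.
\end{remark}

\subsection{Consistency of Covariance Matrix Estimation}

\begin{theorem}\label{thm_cov}
Under Assumptions \ref{as_stable}--\ref{as_pe}, the estimates of Algorithm \ref{alg_cov} have the following properties.
\begin{enumerate}
\item[(i)] For each $i\ge0$, $\hat\Xi_{rr}^i-\Xi_{rr}^i$ vanishes at the nearly parametric rate.
\item[(ii)] $\hat\Sigma_{\tau\tau}\to\Sigma_{\tau\tau}$ almost surely.
The rate is nearly parametric if $\col(B,D)$ has full column rank.
\item[(iii)] If Assumption \ref{as_det} also holds, then $T_N\hat\Sigma_{\omega\omega}T_N\tr-\Sigma_{\omega\omega}$ and $\hat\Sigma_{\nu\nu}-\Sigma_{\nu\nu}$ vanish at the nearly parametric rate, and Problem \ref{pr_cov} is solved.
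\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that the hypotheses of Lemma \ref{lem_sim} hold and that $\Delta_N$ is small.
Let $L=2\ell+1$.
The matrix $\Phi_L$ has full column rank and its range is invariant under a change of state basis.
Hence $\|\tilde\Pi-\Pi_L\|\le c\Delta_N$.
Since $\Pi_L\Gamma=0$ and $\|\Gamma\|\le c\beta_N^2$, the residual
\[
Q=\tilde\Pi(\hat R-\Omega)=\tilde\Pi(\hat R-\Gamma-\Omega)+(\tilde\Pi-\Pi_L)\Gamma
\]
satisfies $\|Q\|\le\varepsilon_N(1)+c\beta_N^2\Delta_N$.
This bound vanishes at the nearly parametric rate, by Theorem \ref{thm_system} and by Lemma \ref{lem_dev} with $s=1$, large $q$ and the Borel--Cantelli lemma.

Let $\mathcal A$ be the map $E\mapsto\tilde\Pi E$ on $\Sp$, with the Frobenius inner product.
Let $\lambda=N^{-1/4}$, and let $W$ be the orthogonal projection of $\hat\Omega_L(\bar s)-\Omega$ onto $\Sp$.
By Lemma \ref{lem_traj}, $W\to0$ almost surely.
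Since $\Omega\in\Sp$, the normal equations of Step 2 give
\[
\check\Omega-\Omega=(\mathcal A^*\mathcal A+\lambda^2I)^{-1}(\mathcal A^*Q+\lambda^2W).
\]
The inequality $\sigma/(\sigma^2+\lambda^2)\le1/(2\lambda)$ then yields
\[
\|\check\Omega-\Omega\|_F\le\frac{\|Q\|_F}{2\lambda}+\|W\|_F\to0\quad\text{almost surely}.
\]

The spaces $\Sp_u$ and $\Sp_y$ are orthogonal.
So are their images under $\mathcal A$, which occupy different columns.
Hence $\mathcal A^*\mathcal A$ maps each of the two spaces into itself.
On a space where $E\mapsto\Pi_LE$ is injective, the smallest eigenvalue of $\mathcal A^*\mathcal A$ is bounded away from zero for small $\Delta_N$.
The corresponding component of $\check\Omega-\Omega$ is then at most $c(\|Q\|_F+N^{-1/2}\|W\|_F)$.
Together with Lemma \ref{lem_inj}, this proves (ii), and (i) for $i<L$.

By \eqref{eq_corr}, $\Xi_{rr}^i=CA^{i-1}\Ob_\ell^\dagger\col(\Xi_{rr}^1,\ldots,\Xi_{rr}^\ell)$ for $i\ge1$.
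Under Assumption \ref{as_det} we also have $\Xi_{zz}=(CA)^\dagger\Xi_{rr}^1(C^\dagger)\tr$.
Every pseudo-inverse here is that of a matrix of full column rank.
The formulas of Steps 3 and 4 are therefore locally Lipschitz and commute with the change of basis $T_N$.
Setting negative eigenvalues to zero does not increase the Frobenius distance to a positive semidefinite matrix, and $T_N$ and $T_N^{-1}$ are bounded.
The rest of (i), and (iii), follow.
\end{proof}

\subsection{Limits of Consistency}\label{sec_limits}
The lower bounds use the classical non-identifiability of Gaussian EIV models \cite{Reiersol}, transferred to deterministic inputs by conditioning.
For $a>0$ and $\theta\in\{1,2\}$, let $\mathcal P_\theta(a)$ be the plant with $n=1$, $x_0=0$ and
\[
A=\tfrac12,\quad B=\theta\iota_1\tr,\quad C=\iota_1,\quad D=0,\quad
\Sigma_{\omega\omega}=(5-2\theta)a^2,\quad \Sigma_{\nu\nu}=I_p,\quad \Sigma_{\tau\tau}=(3-2/\theta)a^2I_m .
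\]
Both plants satisfy Assumptions \ref{as_stable}, \ref{as_minimal} and \ref{as_det}.
Drive $\mathcal P_\theta(a)$ by an i.i.d.\ input, independent of the noises, with
\begin{equation}\label{eq_prior}
u_k\sim\mathcal N\big(0,(2a^2/\theta)I_m\big).
\end{equation}
The vectors $\col(u_k^{\rm m},Bu_k+\omega_k)$ are then i.i.d.\ zero-mean Gaussian with covariance
\[
a^2\begin{bmatrix}3I_m&2\iota_1\\2\iota_1\tr&5\end{bmatrix}.
\]
They are independent of $(\nu_k)$, and together with $(\nu_k)$ they determine the record.
Thus the record has the same law $\Pr_*$ for $\theta=1$ and $\theta=2$.
By the strong law of large numbers, almost every realization of \eqref{eq_prior} is persistently exciting of every order, and so satisfies Assumption \ref{as_pe}.

\begin{theorem}\label{thm_threshold}
Fix $m,p\ge1$ and a positive nondecreasing sequence $(b_k)_{k\ge0}$.
Let $\mathcal C$ be the class of plant-input pairs \eqref{eq_model} that satisfy Assumptions \ref{as_stable}, \ref{as_minimal} and \ref{as_pe} and have $\|u_k\|\le b_k$ for all $k$.
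A single estimator can solve Problem \ref{pr_system} on all of $\mathcal C$ if and only if
\begin{equation}\label{eq_threshold}
\liminf_{k\to\infty}\frac{b_k}{\sqrt{\log k}}=0 .
\end{equation}
If \eqref{eq_threshold} fails, no estimator of $CB$ is consistent on $\mathcal C$ even in probability.
This remains so when $\mathcal C$ is restricted to two suitable first-order plants and to inputs that are persistently exciting of every order.
\end{theorem}

\begin{proof}
If \eqref{eq_threshold} holds, choose an infinite set $\mathcal I$ of integers along which $b_N/\sqrt{\log N}\to0$.
Since $\beta_N\le1+b_N$, Assumption \ref{as_amp} holds along $\mathcal I$.
Given $N$ samples, apply Algorithms \ref{alg_traj} and \ref{alg_sim} to the first $N'$ of them, where $N'$ is the largest element of $\mathcal I$ not exceeding $N$.
By Lemmas \ref{lem_traj} and \ref{lem_sim}, this solves Problem \ref{pr_system}.

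If \eqref{eq_threshold} fails, there is $b_*>0$ with $b_k\ge b_*\sqrt{\log(k+2)}$ for all $k\ge0$.
Under \eqref{eq_prior}, a union bound over the entries gives
\begin{equation}\label{eq_tail}
\Pr(\|u_k\|>t)\le2m\exp\big(-t^2/(4ma^2)\big).
\end{equation}
Choose $a$ so small that $2m\sum_{k\ge0}(k+2)^{-b_*^2/(4ma^2)}\le1/4$.
For each $\theta$, with probability at least $3/4$, the realized input is persistently exciting of every order and forms a pair in $\mathcal C$ with $\mathcal P_\theta(a)$.

The $(1,1)$ entry of $CB$ is $\theta$.
Suppose an estimator $\hat\theta_N$ of it were consistent in probability for all these pairs.
Conditioning on the input and applying Fatou's lemma would give
\[
\liminf_{N\to\infty}\Pr_*\big(|\hat\theta_N-\theta|<\tfrac12\big)\ge\tfrac34\qquad\text{for }\theta=1,2 .
\]
The two events are disjoint, so this is impossible.
\end{proof}

The same arguments show how the required record length depends on the amplitude.
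Call an input \emph{$(\beta,\gamma)$-admissible} for a plant and a length $N$ if $\max_{k<N}\|u_k\|\le\beta$ and $\lambda_{\min}(G_N^{\ell+1})\ge\gamma$.

\begin{theorem}\label{thm_samples}\leavevmode
\begin{enumerate}
\item[(i)] Fix $\gamma>0$ and a plant satisfying Assumptions \ref{as_stable} and \ref{as_minimal}.
There is $c\ge1$ such that the following holds for all $\beta\ge1$, $s\ge c\beta$ and $\epsilon,\alpha\in(0,1)$.
If $N\ge\exp(cs^2)/(\alpha\epsilon^2)$ and the input is $(\beta,\gamma)$-admissible, then Step 4 of Algorithm \ref{alg_traj} with $(\hat\ell,\hat n,\hat s)=(\ell,n,s)$, followed by Algorithm \ref{alg_sim}, gives $\Delta_N\le\epsilon$ with probability at least $1-\alpha$.
\item[(ii)] There are $\gamma>0$ and $N_0$ such that the following holds whenever $\beta\ge1$ and $N_0\le N\le\exp(\beta^2/(4m))/(20m)$.
For every estimator of $CB$, there are a plant among $\mathcal P_1(1)$, $\mathcal P_2(1)$ and a $(\beta,\gamma)$-admissible input for which the error is at least $1/2$ with probability at least $1/4$.
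\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $L=\ell+1$, $\rho=\rho_L$ and $\gamma'=\gamma\sigma_\rho(\Phi_L)^2$, so that $\sigma_\rho(\Gamma)\ge\gamma'$.
Since $\beta_N\le2\beta$, Theorem \ref{thm_identity} gives $\sigma_\rho(H(s))\ge\gamma'/2$ for $s\ge4c_0\beta/\gamma'$.
If $\varepsilon_N(s)\le t\le\gamma'/6$, then $\sigma_\rho(\hat H(s))\ge\gamma'/3$, and inequality \eqref{eq_sin} of \ref{app_traj} gives $\|\hat\Pi-\Pi_L\|\le3t/\gamma'$.
By Lemma \ref{lem_sim}, $\Delta_N\le\epsilon$ when $t$ is a small enough constant multiple of $\epsilon$.
Lemma \ref{lem_dev} with $q=2$ and $\beta\le s$ bounds the failure probability by $\exp(cs^2)/(\epsilon^2N)$.

(ii) Under \eqref{eq_prior} with $a=1$, Assumption \ref{as_pe} holds almost surely.
Hence there are $\gamma>0$ and $N_0$ such that $\Pr(\lambda_{\min}(G_N^2)<\gamma)\le1/10$ for both plants and all $N\ge N_0$.
By \eqref{eq_tail} and the upper bound on $N$, also $\Pr(\max_{k<N}\|u_k\|>\beta)\le1/10$.
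For at least one $\theta$ we have $\Pr_*(|\hat\theta_N-\theta|\ge1/2)\ge1/2$.
Admissible inputs contribute at least $3/10$ to this probability, so one of them has conditional error probability at least $1/4$.
\end{proof}

\section{Examples}\label{sec_examples}
The examples are analytic, and no numerical experiments are reported.

\subsection{Moments of a Fixed Order Do Not Suffice}\label{sec_moments}
For $h\ge2$, the $h$-point Gauss--Hermite quadrature rule is a finitely supported probability law whose first $2h-1$ moments are those of $\mathcal N(0,1)$.
In \eqref{eq_prior}, replace each Gaussian entry by an independent draw from this law, scaled to the same variance.
All joint moments of the record up to order $2h-1$ are unchanged, so they agree for $\mathcal P_1(a)$ and $\mathcal P_2(a)$.
Correlations, spectra and cumulants up to that order therefore cannot tell the two plants apart.
The input is bounded and almost surely persistently exciting of every order, so Theorems \ref{thm_system} and \ref{thm_cov} identify each plant and its covariances.
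For $h=2$ the input is a random binary sequence.

\subsection{Gaussian Input Noise Is Needed}
Averaging over periods does not depend on the noise law, whereas Theorem \ref{thm_system} does.
This dependence cannot be removed in general.
Let $m=2$, $n=p=1$, $A=1/2$, $C=1$ and $D=0$, and let $\xi_k,\xi_k',\xi_k''$ be independent symmetric signs.
Compare
\begin{align*}
B&=[1\ \ 0], & u_k&=\col(\xi_k,\xi_k'), & \tau_k&=\col(\xi_k'',\xi_k''),\\
B&=[1\ \ {-1}], & u_k&=\col(\xi_k+\xi_k'',\xi_k''), & \tau_k&=\col(0,\xi_k'),
\end{align*}
with the same $x_0$, $\omega_k$ and $\nu_k$.
In both cases $u_k^{\rm m}=\col(\xi_k+\xi_k'',\xi_k'+\xi_k'')$ and $Bu_k=\xi_k$, so the records coincide.
In both cases $\tau_k$ is zero-mean, i.i.d.\ and independent of the input, and the input is bounded and almost surely persistently exciting of every order.
By the conditioning argument of Theorem \ref{thm_threshold}, no estimator is consistent for all such inputs and all white noise laws.

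\subsection{Redundant Inputs}
Suppose $\col(B,D)v=0$ for a unit vector $v$.
To the first $N$ samples of a bounded input $u$, add $\xi_kv$ with i.i.d.\ $\xi_k\sim\mathcal N(0,1/(4\log N))$.
With probability at least $1-2/N$, the amplitude grows by at most one.
The record has the same law as under the input $u$ with input noise covariance $\Sigma_{\tau\tau}+vv\tr/(4\log N)$.
Hence, without the rank condition in Theorem \ref{thm_cov}(ii), no polynomial rate for $\Sigma_{\tau\tau}$ can hold uniformly over nearby covariances and inputs of a given amplitude.
This is the obstruction studied in \cite{Kotekal}, where the minimax error for a scalar variance with bounded means is shown to be of order $\log\log N/\log N$.

\section{Conclusion}\label{sec_conclusion}
In the Gaussian EIV model of \cite{YHZ}, a stable minimal plant can be identified without a periodic excitation and without a bound on its order.
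Persistent excitation and an amplitude of order $o(\sqrt{\log k})$ suffice, and the growth rate $\sqrt{\log k}$ is the exact threshold for amplitude envelopes.
The system matrices converge at a nearly parametric rate, and so do the covariances under the rank conditions of Theorem \ref{thm_cov}.
Closed-loop data, statistical efficiency and a practical rule for choosing the tilt are not treated here.

\appendix

\section{Proof of Lemma \ref{lem_dev}}\label{app_dev}
We use the Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier} in the following form.
Let $\xi$ be a standard Gaussian vector, and let $f$ be a smooth real function such that $f$ and $\nabla f$ grow at most exponentially.
Then, for $q\ge2$,
\[
\|f(\xi)-\E f(\xi)\|_q\le c_q\|\nabla f(\xi)\|_q ,
\]
where $c_q$ depends only on $q$.

Apply this to $\sum_ka_kf_k(e_k)$, with deterministic weights $a_k$ and functions $f_k$ of the same kind.
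By (N1), the squared norm of the gradient with respect to $\xi$ is at most $c\sum_ka_k^2\|\nabla f_k(e_k)\|^2$.
Minkowski's inequality in $L^{q/2}$ then gives
\begin{equation}\label{eq_sum}
\Big\|\sum_ka_k\big(f_k(e_k)-\E f_k(e_k)\big)\Big\|_q\le c\Big(\sum_ka_k^2\Big)^{1/2}\max_k\|\nabla f_k(e_k)\|_q .
\end{equation}
Choose $b=c\beta_N\ge1$ with $\|w_k\|\le b$ for $k<K$, and note that $K\ge N/2$.

\emph{The second moment.}
The matrix $\hat R-\Gamma$ is the average of $w_ke_k\tr+e_kw_k\tr+e_ke_k\tr$.
By (N2), its mean is within $c/K$ of $\Omega$.
Each entry of the $k$th term has a gradient of norm at most $2(b+\|e_k\|)$.
So \eqref{eq_sum} with $a_k=1/K$ gives
\begin{equation}\label{eq_R}
\|\hat R-\Gamma-\Omega\|_q\le cb/\sqrt N .
\end{equation}

\emph{The tilted mean.}
Fix $j$, write $\pi_k=\pi_k^j$, and put $g(e)=\exp(s\iota_j\tr e-s^2\Omega_{jj}/2)$.
The $j$th column of $\hat\Omega(s)-\Omega-M(s)/s$ equals $F/(sV)$, where
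\[
V=\sum_k\pi_kg(e_k),\qquad F=\sum_k\pi_k\,(w_k-\mu_j+e_k-s\Omega\iota_j)\,g(e_k).
\]
The weights sum to one and satisfy $\pi_k\le\exp(2sb)/K$.
Hence $(\sum_k\pi_k^2)^{1/2}\le\exp(sb)/\sqrt K$.

Applying \eqref{eq_mgf} with $\Omega^{(k)}$ in place of $\Omega$ gives
\[
\zeta_k:=\E g(e_k)=\exp\big(-s^2(\Omega-\Omega^{(k)})_{jj}/2\big),\qquad
\E[e_kg(e_k)]=s\zeta_k\Omega^{(k)}\iota_j .
\]
By (N2), $0\le1-\zeta_k\le s^2\|\Omega-\Omega^{(k)}\|/2$.
Since $\sum_k\pi_k(w_k-\mu_j)=0$,
\[
\E V-1=\sum_k\pi_k(\zeta_k-1),\qquad
\E F=\sum_k\pi_k\Big[(\zeta_k-1)(w_k-\mu_j)-s\zeta_k(\Omega-\Omega^{(k)})\iota_j\Big].
\]
By the summability in (N2), both have norm at most $cs^2b\exp(2sb)/K$.

The function $g$ and each entry of $(w_k-\mu_j+e-s\Omega\iota_j)g(e)$ have gradients of norm at most $cs^2b(1+\|e\|)g(e)$.
Moreover, $\|g(e_k)\|_{2q}\le\exp(q\kappa^2s^2)$ and $\|e_k\|_{2q}\le c$.
The Cauchy--Schwarz inequality, \eqref{eq_sum} and the bounds on the means yield
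\begin{equation}\label{eq_FV}
\|F\|_q+\|V-1\|_q\le\frac{cs^2b\exp(q\kappa^2s^2+2sb)}{\sqrt N}\le\frac{c\exp(q\kappa^2s^2+3sb)}{\sqrt N}.
\end{equation}

\emph{Conclusion.}
Suppose that $\|\hat R-\Gamma-\Omega\|\le t/2$, and that $|V-1|\le t/2$ and $\|F\|\le t/(4d)$ for every $j$.
Then $V\ge1/2$ for every $j$, so $\varepsilon_N(s)\le t$.
Markov's inequality applied to \eqref{eq_R} and \eqref{eq_FV}, with a union bound over $j$, completes the proof. \qed

\section{Proof of Lemma \ref{lem_traj}}\label{app_traj}
Throughout, $N$ runs over an infinite set along which $\beta_N=o(\sqrt{\log N})$.
``Eventually'' means almost surely for all large $N$ in this set.
Maxima over tilts are taken over integers.

\emph{Step 1: a uniform deviation bound.}
Let $s^*=\lfloor\sqrt{(\log N)/128}/\kappa\rfloor$.
For $1\le s\le s^*$ we have $\exp(8\kappa^2s^2)\le N^{1/16}$ and $\exp(cs\beta_N)\le N^{o(1)}$.
Lemma \ref{lem_dev} with $q=8$ and a union bound give
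\[
\Pr\Big(\max_{1\le s\le s^*}\varepsilon_N(s)>N^{-1/4}\Big)\le s^*N^{8(1/16+1/4-1/2)+o(1)}=N^{-3/2+o(1)} .
\]
By the Borel--Cantelli lemma, for each $L$, eventually
\begin{equation}\label{eq_uniform}
\max_{1\le s\le s^*}\varepsilon_N(s)\le N^{-1/4}.
\end{equation}
With \eqref{eq_tse} and \eqref{eq_eps}, it follows that eventually, for all integers $1\le s\le s^*$,
\begin{equation}\label{eq_bias}
\max\big\{\|\hat\Omega_L(s)-\Omega_L\|,\ \|\hat H_L(s)-\Gamma\|\big\}\le c_0\beta_N/s+N^{-1/4}.
\end{equation}

\emph{Step 2: the size of $\bar s$.}
By \eqref{eq_bias}, $\hat\Omega_1(s^*)\to\Omega_1$.
Each diagonal entry of $s^*\hat\Omega_1(s^*)$ is a weighted mean of samples, and so is at most $Z_N$.
If $\kappa>1$, then $\kappa^2$ is a diagonal entry of $\Omega_1$, and therefore $Z_N\ge(\kappa^2-o(1))s^*$.
Since $\sqrt{128}<12$, eventually $Z_N\ge\kappa\sqrt{\log N}/12$.
If $\kappa=1$, this inequality holds by the definition of $Z_N$.

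In the other direction, every entry of $\col(\tau_k,r_k)$ has variance at most $\kappa^2$.
The probability that one of them exceeds $\frac52\kappa\sqrt{\log N}$ in absolute value for some $k<N$ is at most $2(m+p)N^{1-25/8}$, which is summable.
The noise-free samples are $O(\beta_N)$.
Thus eventually $Z_N\le4\kappa\sqrt{\log N}$.
The two bounds on $Z_N$ give, eventually,
\[
\frac{\sqrt{\log N}}{576\kappa}\le\bar s\le\frac{\sqrt{\log N}}{12\kappa}+1\le s^* .
\]
In particular, $\beta_N/\bar s\to0$.
By \eqref{eq_bias}, $\hat\Omega_L(\bar s)\to\Omega_L$ and $\|\hat H_L(\bar s)-\Gamma\|\to0$ for every $L$.

\emph{Step 3: the ranks.}
For $L\le\ell+1$, the matrix $(N-L+1)G_N^L$ dominates a principal submatrix of $(N-\ell)G_N^{\ell+1}$.
Also, $\Gamma\succeq\lambda_{\min}(G_N^L)\Phi_L\Phi_L\tr$.
Assumption \ref{as_pe} therefore provides $\gamma>0$ such that $\sigma_{\rho_L}(\Gamma)\ge\gamma$ for all $L\le\ell+1$ and all large $N$.
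By Step 2, $\sigma_{\rho_L}(\hat H_L(\bar s))\ge\gamma-o(1)$.
Since $\rank H(\bar s)\le\rho_L$, \eqref{eq_uniform} shows that all further singular values of $\hat H_L(\bar s)$ are at most $N^{-1/4}$.
Hence eventually $\hat\rho_L=\rho_L$ for $L\le\ell+1$.

The rank of $\Ob_L$ increases strictly until $L=\ell$ and is constant afterwards.
So $\rho_{L+1}-\rho_L>m$ for $L<\ell$, while $\rho_{\ell+1}-\rho_\ell=m$.
It follows that eventually $\hat\ell=\ell$ and $\hat n=n$.

\emph{Step 4: the subspace.}
Let $L=\ell+1$, $\rho=\rho_L$ and $\gamma_N=\sigma_\rho(\Gamma)\ge\gamma$.
Put $s^\circ=\lceil4c_0\beta_N/\gamma\rceil$, which is eventually at most $\bar s$.
By \eqref{eq_bias},
\[
\sigma_\rho(\hat H(s^\circ))\ge\gamma_N-\gamma/4-o(1),\qquad \sigma_\rho(\hat H(\bar s))=\gamma_N+o(1).
\]
Thus eventually $s^\circ$ passes the test in Step 3 of Algorithm \ref{alg_traj}.
Consequently $\hat s\le s^\circ$ and $\sigma_\rho(\hat H(\hat s))\ge\gamma/3$.

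Write $\hat U=\hat H(\hat s)\hat V\hat S^{-1}$, where $\hat V$ and $\hat S$ hold the leading $\rho$ right singular vectors and singular values.
By Theorem \ref{thm_identity}, $\Pi_L\hat H(\hat s)=\Pi_L(\hat H(\hat s)-H(\hat s))$.
The subspaces $\range\hat U$ and $\Bh_L$ have the same dimension, so
\begin{equation}\label{eq_sin}
\|\hat\Pi-\Pi_L\|=\|\Pi_L\hat U\|\le\frac{\varepsilon_N(\hat s)}{\sigma_\rho(\hat H(\hat s))}.
\end{equation}
This inequality is deterministic and holds for any tilt at which the denominator is positive.
Eventually, therefore, $\|\hat\Pi-\Pi_L\|\le3\delta_N/\gamma$, where $\delta_N=\max_{1\le s\le s^\circ}\varepsilon_N(s)$.

The number $s^\circ$ is deterministic and at most $c\beta_N$.
Lemma \ref{lem_dev} and a union bound give, for every $q\ge2$ and $t\in(0,1]$,
\[
\Pr(\delta_N>t)\le\left(\frac{c\exp(c\beta_N^2)}{t\sqrt N}\right)^q .
\]
Here $\exp(c\beta_N^2)=N^{o(1)}$.
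For $0<\eta<1/2$, take $t=N^{-1/2+\eta}$ and $q>2/\eta$.
The bound is then summable, so $\delta_N=O(N^{-1/2+\eta})$ almost surely.
If the input is bounded, the bound with $q=2$ shows that $\sqrt N\delta_N$ is bounded in probability. \qed

\section{Proof of Lemma \ref{lem_sim}}\label{app_sim}
Write $\Ob=\Ob_{\ell+1}$.
By \eqref{eq_parity}, $P_y$ has a kernel of dimension $n$.
The $n$ smallest singular values of $\hat P_y$ are thus at most $\delta$, and $\|P_y\hat\Ob\|\le2\delta$.
Since $I-\Ob\Ob^\dagger=P_y^\dagger P_y$,
\[
\|\hat\Ob-\Ob T_N\|\le2\|P_y^\dagger\|\,\delta .
\]
The columns of $\hat\Ob$ are orthonormal, so for small $\delta$ the singular values of $\Ob T_N$ lie in $[1/2,3/2]$.
Hence $T_N$ and $T_N^{-1}$ are bounded, and $\hat\Ob T_N^{-1}=\Ob+O(\delta)$.
In particular, $\hat CT_N^{-1}=C+O(\delta)$.
Because $\Ob_\ell$ has full column rank,
\[
T_N\hat AT_N^{-1}=(\hat\Ob_{\rm top}T_N^{-1})^\dagger\,\hat\Ob_{\rm bot}T_N^{-1}
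=\big(\Ob_\ell+O(\delta)\big)^\dagger\big(\Ob_\ell A+O(\delta)\big)=A+O(\delta).
\]

The matrix $\Tp_{\ell+1}$ is invariant under a change of state basis.
Hence $(T_N\hat B,\hat D)$ solves a linear least-squares problem whose data are within $O(\delta)$ of those of
\[
\min_{B',D'}\|P_u+P_y\Tp_{\ell+1}(A,B',C,D')\|_F .
\]
By \eqref{eq_parity}, the latter problem has zero residual at $(B,D)$.
A least-squares solution is locally Lipschitz in the data when the regression map is injective, so it remains to prove injectivity.

Suppose $P_y\Tp_{\ell+1}(A,B',C,D')=0$.
Then the $i$th block column of this Toeplitz matrix equals $\Ob X_i$ for some $X_i$, for $i=0,\ldots,\ell$.
The first $\ell$ blocks of the last column vanish, so $X_\ell=0$, and hence $D'=0$.
The last $\ell$ blocks of column $i$ equal the first $\ell$ blocks of column $i-1$.
This reads $\Ob_\ell AX_i=\Ob_\ell X_{i-1}$, so $X_{i-1}=AX_i$, and therefore $X_0=0$.
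The last $\ell$ blocks of column $0$ form $\Ob_\ell B'$, which gives $B'=0$.
Consequently $(T_N\hat B,\hat D)=(B,D)+O(\delta)$. \qed

\end{document}
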